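# A Short Proof of Identification and Inference with Projected Instrumental Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Cui (2026) show that a projected instrumental variable identifies the average treatment effect, and they construct fixed-weight and adaptive estimators that are efficient in the nonparametric model. We give one short proof of these results. The adaptive estimator turns out to be a fixed-weight estimator whose weight is the treatment itself, so a single score covers both cases. Its bias follows from one orthogonality calculation. Evaluating the score with nuisance functions from two different laws then gives an exact formula for the change in the target parameter. This yields the efficient influence function without differentiating any projection, and the differentiability assumptions of the original proof can be dropped.

**keywords:** Average treatment effect, Cross-fitting, Efficient influence function, Mixed bias, Projected instrumental variable

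## 1 Introduction

### 1.1 Background

A valid instrumental variable (IV) identifies the average treatment effect (ATE) as an averaged Wald ratio when unmeasured effect modification is suitably restricted (Wang and Tchetgen Tchetgen, 2018; Cui and Tchetgen Tchetgen, 2021). Dong et al. (2025) and Chen, Zhang and Cui (2025) develop the corresponding semiparametric theory for non-binary instruments. A second literature lets the instrument affect the outcome directly, and uses only the variation in treatment that is orthogonal to the possible direct effects (Guo et al., 2022; Sun et al., 2023).

The projected IV (PIV) framework of Chen and Cui (2026), henceforth CC, combines these features. Its main result is spread over five theorems. Theorem 1 identifies the ATE. Theorems 4 and 5 give the efficient influence functions (EIFs) for a prespecified and an adaptive weight. Theorems 6 and 7 give asymptotic normality and consistent variance estimation.

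The identification argument in CC is brief. Most of the work lies in a lemma on differentiating projections, two derivative calculations, and two separate bias expansions.

### 1.2 Our contributions

We prove all five theorems, together with the bias formulas in Proposition 8 of CC, under the original hypotheses or weaker ones. No result of CC is used.

There are three simplifications. First, we let the weight depend on the whole observation, which removes the distinction between the fixed and adaptive cases. Second, we write the score as a difference of two products of residuals, so that one identity gives its bias. Third, we obtain the EIF from that same identity, which eliminates the differentiation lemma and both derivative calculations. For identification alone there is little to shorten: our proof uses the same decomposition of the outcome as CC, but needs no preliminary proposition.

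Section 2 treats identification and Section 3 treats inference. Section 4 recovers the statements of CC and compares the argument with earlier ones. Section 5 describes its scope, and the Appendix contains the proofs.

### 1.3 Notation

The data are $n$ independent copies of $O=(X,Z,A,Y)\sim P$, with covariates $X$, instrument $Z$, treatment $A\in\{0,1\}$ and outcome $Y$. The potential outcomes are square integrable and $Y=Y(0)+A\Delta$, where $\Delta=Y(1)-Y(0)$.

We omit the arguments of functions of $O$. We write $\|g\|_2=\mathbb E[g^2]^{1/2}$ and $\|g\|_X=\mathbb E[g^2\mid X]^{1/2}$. Relations between random variables hold almost surely.

## 2 Projected IV framework

### 2.1 A toy example

Both ideas behind the proof are visible for ordinary covariances. First, the law of total covariance gives
$$
\operatorname{Cov}\{\mathbb E[A\mid Z],Y\}=\operatorname{Cov}(A,Y)-\mathbb E[\operatorname{Cov}(A,Y\mid Z)].
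$$
A covariance with an unknown weight is thus a difference of two covariances of observed variables.

Second, take two laws $P$ and $Q$. The single function $(A-\mathbb E_QA)(Y-\mathbb E_PY)$ has mean $\operatorname{Cov}_P(A,Y)$ under $P$ and mean $\operatorname{Cov}_Q(A,Y)$ under $Q$. Therefore
$$
\operatorname{Cov}_Q(A,Y)-\operatorname{Cov}_P(A,Y)=\int (A-\mathbb E_QA)(Y-\mathbb E_PY)\,\mathrm d(Q-P).
$$
There is no remainder, and the influence function can be read off as $Q\to P$.

### 2.2 The projection operators

Let $\mathcal T=L_2(Z,X)$. Let $\mathcal S$ be a closed linear space with $L_2(X)\subseteq\mathcal S\subseteq\mathcal T$ that is stable under multiplication by bounded functions of $X$. CC call this a proper Hilbert subspace. Write $\mathcal S^\perp$ for its orthogonal complement in $\mathcal T$.

Let $\mathbb S$ and $\mathbb T=\mathbb E[\,\cdot\mid Z,X]$ be the orthogonal projections of $L_2(O)$ onto $\mathcal S$ and $\mathcal T$. Then $\mathbb T-\mathbb S$ projects onto $\mathcal S^\perp$.

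For $g\in L_2(O)$ and $s\in\mathcal S$, the residual $g-\mathbb Sg$ is orthogonal to $c(X)s$ for every bounded $c$. This says that
$$
\mathbb E[(g-\mathbb Sg)s\mid X]=0. \tag{2.1}
$$
The same holds for $(\mathcal T,\mathbb T)$. Pythagoras' theorem then gives
$$
\|g-\mathbb Tg\|_X^2+\|\mathbb Tg-\mathbb Sg\|_X^2=\|g-\mathbb Sg\|_X^2\le\|g\|_X^2. \tag{2.2}
$$

### 2.3 Regular weights

For a known function $f\in L_2(O)$, put $d=\mathbb Tf-\mathbb Sf$ and $\kappa^o=\mathbb E[dA\mid X]$.

**Definition 2.1 (Regular weight).** The weight $f$ is regular if $|\kappa^o|\ge\epsilon$ and $\|f-\mathbb Sf\|_X^2\le1/\epsilon$ for some constant $\epsilon\in(0,1]$.

For a regular weight, define
$$
\mu^o=\frac{\mathbb E[dY\mid X]}{\kappa^o},\qquad \psi^o=\psi(P)=\mathbb E\!\left[\frac{dY}{\kappa^o}\right]=\mathbb E[\mu^o].
$$

**Example 2.1 (Prespecified weight).** If $f=\pi(Z,X)$, then $d=\pi-\mathbb S\pi$. Regularity is exactly the definition in CC of an $\mathcal S$-projected regular weighting function, and $\psi^o$ is their $\psi^o_{\mathcal S,\pi}$.

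**Example 2.2 (Adaptive weight).** If $f=A$, then $d=\mathbb E[A\mid Z,X]-\mathbb SA$. By (2.1) and (2.2), $\kappa^o=\mathbb E[d^2\mid X]$ and $\|A-\mathbb SA\|_X\le1$. Regularity is therefore exactly the $\mathcal S$-relevance condition of CC, and $\psi^o$ is their $\psi^o_{\mathcal S,*}$.

### 2.4 Identification

**Definition 2.2 ($\mathcal S$-PIV; CC, Definition 2.4).** $Z$ is an $\mathcal S$-PIV if (a) $\mathbb T[Y(0)]\in\mathcal S$, and (b) $\operatorname{Cov}(Ag,\Delta\mid X)=0$ for every $g\in\mathcal S^\perp$.

**Theorem 1 (Identification).** *If $Z$ is an $\mathcal S$-PIV and $f$ is regular, then $\psi^o=\mathbb E[Y(1)-Y(0)]$.*

## 3 Semiparametric analysis

### 3.1 One score for both estimators

Denote the projections of $f$, $A$ and $Y$ by
$$
(\rho^o,\delta^o,\eta^o)=(\mathbb Sf,\mathbb SA,\mathbb SY),\qquad(\omega^o,p^o,\xi^o)=(\mathbb Tf,\mathbb TA,\mathbb TY).
$$
A nuisance vector $\alpha=(a,b)$ has two blocks,
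$$
a=(\kappa,\rho,\omega),\qquad b=(\mu,\delta,\eta,p,\xi).
$$
We call it admissible if $\kappa\ne0$ and $\mu$ are functions of $X$, $\rho,\delta,\eta\in\mathcal S$, and $\omega,p,\xi\in\mathcal T$. Its true value is $\alpha^o=(a^o,b^o)$. A tilde denotes an error, as in $\tilde\rho=\rho-\rho^o$. The score is
$$
F(\alpha)=\mu+\frac{(f-\rho)\{Y-\eta-\mu(A-\delta)\}-(f-\omega)\{Y-\xi-\mu(A-p)\}}{\kappa}. \tag{3.1}
$$
It is a combination of integrable variables with coefficients depending only on $X$, so its conditional mean given $X$ is well defined.

**Proposition 1 (Mixed bias property).** *If $\kappa^o\neq0$, then every admissible $\alpha$ satisfies*
$$
\mathbb E[F(\alpha)\mid X]-\mu^o=\frac{\tilde\kappa\tilde\mu+\mathbb E\big[\tilde\rho(\tilde\eta-\mu\tilde\delta)-\tilde\omega(\tilde\xi-\mu\tilde p)\mid X\big]}{\kappa}. \tag{3.2}
$$
*In particular, $\mathbb E[F(a,b)\mid X]=\mu^o$ whenever $a=a^o$ or $b=b^o$.*

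### 3.2 Efficient influence function

For a bounded $h$ with $\mathbb E[h]=0$ and $\|h\|_\infty<1$, define $\mathrm dP_h=(1+h)\,\mathrm dP$. The submodel $\theta\mapsto P_{\theta h}$ has score $h$. Bounded scores are dense in the tangent space of the nonparametric model, which consists of all mean-zero functions in $L_2(O)$. The EIF is the element of that space which represents the derivatives along these submodels (van der Vaart, 1998, Section 25.3).

**Theorem 2 (EIF).** *Let $f$ be regular and put $\varphi=F(\alpha^o)-\psi^o$. Then $\varphi$ is integrable with mean zero. There are constants $c,C>0$ such that, whenever $\|h\|_\infty\le c$, the weight $f$ is regular under $P_h$ and*
$$
\big|\psi(P_h)-\psi(P)-\mathbb E[\varphi h]\big|\le C\|h\|_\infty^2. \tag{3.3}
$$
*Consequently, $\psi$ has an EIF in the nonparametric model if and only if $\mathbb E[\varphi^2]<\infty$, and the EIF is then $\varphi$.*

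### 3.3 Asymptotic theory

Split the sample into a fixed number $K$ of folds $I_1,\dots,I_K$ of size $n/K$. Let $\hat\alpha_k$ be an admissible vector fitted outside $I_k$, and put $\hat F_i=F(\hat\alpha_k)(O_i)$ for $i\in I_k$. Define
$$
\hat\psi=\frac1n\sum_{i=1}^n\hat F_i,\qquad\hat\sigma^2=\frac1n\sum_{i=1}^n(\hat F_i-\hat\psi)^2.
$$

**Theorem 3 (Asymptotic normality).** *Let $f$ be regular, let $f$ and $Y$ be bounded, and let $\sigma^2=\mathbb E[\varphi^2]>0$. For each $k$, assume:*

*(a) the entries of $\hat\alpha_k$ and $1/\hat\kappa_k$ are bounded by a constant $M$;*

*(b) $\mathbb E\|\hat\alpha_k-\alpha^o\|_2^2\to0$;*

*(c) the errors of $\hat\alpha_k$ satisfy*
$$
\|\tilde\kappa\|_2\|\tilde\mu\|_2+\|\tilde\rho\|_2\big(\|\tilde\delta\|_2+\|\tilde\eta\|_2\big)+\|\tilde\omega\|_2\big(\|\tilde p\|_2+\|\tilde\xi\|_2\big)=o_p(n^{-1/2}).
$$

*Then $\sqrt n(\hat\psi-\psi^o)/\sigma\xrightarrow{d}\mathcal N(0,1)$ and $\hat\sigma\xrightarrow{p}\sigma$.*

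The PIV condition enters only through Theorem 1, which makes $\psi^o$ the ATE.

## 4 Connections to existing literature

### 4.1 The theorems of Chen and Cui

Theorem 1 with $f=\pi$ is Theorem 1 of CC. In both of the following cases, (2.1) shows that our $\kappa^o$ and $\mu^o$ agree with theirs.

*Prespecified weight.* Take $f=\pi(Z,X)$. Then $\omega^o=\pi$ is known, so set $\omega=\pi$. The second product in (3.1) vanishes, leaving
$$
F=\frac{\pi-\rho}{\kappa}(Y-\eta)+\mu\left\{1-\frac{(\pi-\rho)(A-\delta)}{\kappa}\right\}.
$$
Hence $F-\psi$ is their score $\varphi_{\mathcal S,\pi}$. The entries $p$ and $\xi$ no longer appear and may be set to their true values, which are bounded when $Y$ is. The last term of condition (c) is zero, and what remains is their rate condition. Theorem 2, Theorem 3 and the expectation of (3.2) are their Theorem 4, Theorem 6 and the first formula of Proposition 8.

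*Adaptive weight.* Take $f=A$, $\rho=\delta$ and $\omega=p$. Then (3.1) reads
$$
F=\frac{(p-\delta)Y+(A-p)\xi-(A-\delta)\eta}{\kappa}+\frac{\mu}{\kappa}\big\{\kappa+(A-p)^2-(A-\delta)^2\big\}.
$$
Hence $F-\psi$ is their score $\varphi_{\mathcal S,*}$, with $p$ written as $\pi_*$. Condition (c) becomes their condition
$$
\|\tilde\kappa\|_2\|\tilde\mu\|_2+\|\tilde\delta\|_2^2+\|\tilde p\|_2^2+\|\tilde\delta\|_2\|\tilde\eta\|_2+\|\tilde p\|_2\|\tilde\xi\|_2=o_p(n^{-1/2}).
$$
We obtain their Theorem 5, Theorem 7 and the second formula of Proposition 8.

### 4.2 Related arguments

The framework and both estimators are due to CC. For $\mathcal S=L_2(X)$, the two scores and their bias formulas appear in Chen, Zhang and Cui (2025), and the fixed-weight EIF appears in Dong et al. (2025). Yu (2026) derives the EIF of a related unconditional ratio with a learned instrument by differentiating the nuisance functions.

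Our tools are also classical. Products of residuals go back to Robinson (1988), and their product-form bias is studied by Robins et al. (2008) and Rotnitzky et al. (2021). A difference of squared residuals is used for variable importance by Williamson et al. (2021), and by CC for the denominator $\kappa^o$. The cross-fitting argument is that of Schick (1986) and Chernozhukov et al. (2018).

The principle that a small bias yields an influence function is well known, and it is closely tied to double robustness (Chernozhukov et al., 2022). Its general forms require control of the whole nuisance vector along a submodel. Kennedy (2022) differentiates a von Mises remainder. Van der Laan et al. (2025) use bounded tilts with a Lipschitz assumption on the nuisance. Chen, Kennedy and Balakrishnan (2026) assume that the nuisance is differentiable along a dense class of submodels.

What we add is the representation (3.1), with separate entries for the projections of $f$ and of $A$ even when $f=A$. The adaptive bias formula of CC contains the squares $\tilde\delta^2$ and $\tilde p^2$. In (3.2) these become the cross products $\tilde\rho\tilde\delta$ and $\tilde\omega\tilde p$. The score is then exactly doubly robust, so the two-law formula of Section 2.1 applies. Only the three entries of $a$ need to be followed along a submodel, and their continuity is proved directly.

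## 5 Discussion

As in CC, efficiency refers to the nonparametric model for the chosen weight. We make no claim about the smaller model defined by the PIV restrictions, which Dong et al. (2025) analyze for $\mathcal S=L_2(X)$. We have also not revisited the other results of CC, such as their nuisance convergence rates and their sufficient conditions for an invalid IV to be a PIV.

# Appendix

## A Proof of Proposition 1

Let $g\in L_2(O)$ and $s\in\mathcal S$. Write $f-\rho=(f-\mathbb Sf)-\tilde\rho$, where $\tilde\rho\in\mathcal S$. By (2.1), we may drop $s$ against the first term and replace $g$ by $\mathbb Sg$ against the second:
$$
\mathbb E[(f-\rho)(g-s)\mid X]=\mathbb E[(f-\mathbb Sf)g+\tilde\rho(s-\mathbb Sg)\mid X].
$$
Subtracting the same identity for $\mathcal T$ gives, for any $t\in\mathcal T$,
$$
\mathbb E[(f-\rho)(g-s)-(f-\omega)(g-t)\mid X]=\mathbb E[dg+\tilde\rho(s-\mathbb Sg)-\tilde\omega(t-\mathbb Tg)\mid X].
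$$
Apply this with $(g,s,t)=(Y,\eta,\xi)$ and with $(g,s,t)=(A,\delta,p)$. If $R$ denotes the conditional expectation on the right of (3.2), we obtain
$$
\mathbb E[F(\alpha)\mid X]=\mu+\frac{\kappa^o\mu^o-\mu\kappa^o+R}{\kappa}=\mu^o+\frac{\tilde\kappa\tilde\mu+R}{\kappa}.\qquad\square
$$

## B Proofs of Theorems

### B.1 Proof of Theorem 1

Since $1/\kappa^o$ is bounded, Definition 2.2(a) puts $\mathbb T[Y(0)]/\kappa^o$ in $\mathcal S$, so it is orthogonal to $d$. Definition 2.2(b) gives $\mathbb E[dA\Delta\mid X]=\kappa^o\,\mathbb E[\Delta\mid X]$. As $Y=Y(0)+A\Delta$,
$$
\psi^o=\mathbb E\!\left[d\,\frac{\mathbb T[Y(0)]}{\kappa^o}\right]+\mathbb E\!\left[\frac{dA\Delta}{\kappa^o}\right]=0+\mathbb E[\Delta].\qquad\square
$$

### B.2 Proof of Theorem 2

Let $\tau=\|h\|_\infty\le1/2$. The $L_2$ norms of $P$ and $P_h$ are equivalent, so the same spaces $\mathcal S$ and $\mathcal T$ serve for both laws. Conditional means under $P_h$ are
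$$
\mathbb E_h[g\mid X]=\frac{\mathbb E[(1+h)g\mid X]}{\mathbb E[1+h\mid X]}.
$$
Let $a_h=(\kappa_h,\rho_h,\omega_h)$ be the true value of the first block under $P_h$. All constants implicit in $O(\cdot)$ are nonrandom and independent of $h$.

*Step 1: the first block is continuous in the law.* By regularity and (2.2), each of $\|f-\rho^o\|_X$, $\|f-\omega^o\|_X$ and $\|d\|_X$ is at most $\epsilon^{-1/2}$.

Put $r=f-\rho^o$ and $e=\rho_h-\rho^o\in\mathcal S$. Applying (2.1) under each law gives $\mathbb E[re\mid X]=0$ and $\mathbb E[(1+h)(r-e)e\mid X]=0$. Therefore
$$
\tfrac12\|e\|_X^2\le\mathbb E[(1+h)e^2\mid X]=\mathbb E[hre\mid X]\le\tau\epsilon^{-1/2}\|e\|_X.
$$
So $\|\rho_h-\rho^o\|_X\le2\tau\epsilon^{-1/2}$, and the same argument in $\mathcal T$ gives this bound for $\|\omega_h-\omega^o\|_X$. It follows that
$$
\kappa_h=\mathbb E_h[(\omega_h-\rho_h)A\mid X]=\kappa^o+O(\tau).
$$
For small $\tau$ we thus have $|\kappa_h|\ge\epsilon/2$. Also $\mathbb E_h[(f-\rho_h)^2\mid X]\le3\|r-e\|_X^2\le12/\epsilon$, so $f$ is regular under $P_h$.

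*Step 2: the score is continuous in the first block.* Put
$$
U=Y-\eta^o-\mu^o(A-\delta^o),\qquad V=Y-\xi^o-\mu^o(A-p^o).
$$
We have $|\mu^o|\le\epsilon^{-3/2}\|Y\|_X$, while $\|A-\delta^o\|_X\le1$ and $\|A-p^o\|_X\le1$. Hence $\mu^o$, $U$ and $V$ lie in $L_2(O)$. Now
$$
F(a_h,b^o)=\mu^o+\frac{f-\rho_h}{\kappa_h}\,U-\frac{f-\omega_h}{\kappa_h}\,V.
$$
By Step 1, the two fractions lie in $L_2(O)$ and are within $O(\tau)$, in that norm, of their values at $h=0$. By the Cauchy–Schwarz inequality, $F(a_h,b^o)$ and $F(\alpha^o)$ are integrable and
$$
\mathbb E|F(a_h,b^o)-F(\alpha^o)|=O(\tau). \tag{B.1}
$$
Proposition 1 now gives $\mathbb E[\varphi]=0$.

*Step 3: one score is unbiased under both laws.* The vector $(a_h,b^o)$ has the correct first block under $P_h$ and the correct second block under $P$. Applying Proposition 1 under each law gives the exact formula
$$
\psi(P_h)-\psi(P)=\int F(a_h,b^o)\,\mathrm d(P_h-P)=\mathbb E[F(a_h,b^o)\,h]. \tag{B.2}
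$$
By (B.1) and $\mathbb E[h]=0$, the right side is $\mathbb E[\varphi h]+O(\tau^2)$. This proves (3.3).

Replacing $h$ by $\theta h$ shows that the derivative of $\psi(P_{\theta h})$ at zero is $\mathbb E[\varphi h]$. If $\varphi$ is square integrable, it lies in the tangent space and is the EIF. Conversely, any EIF $\varphi'$ has mean zero and satisfies $\mathbb E[(\varphi'-\varphi)h]=0$ for every bounded mean-zero $h$, which forces $\varphi'=\varphi$. $\square$

**Remark B.1.** CC consider paths along which the spaces stay fixed, the projections are differentiable, and derivatives may be passed through expectations. Under those assumptions, Step 3 alone gives the same derivative along their paths. Proposition 1 still applies under both laws, and for $f=\pi$ it involves only $\mathcal S$. So, for a path with densities $\ell_\theta$,
$$
\psi(P_\theta)-\psi(P)=\int F(a_\theta,b^o)(\ell_\theta-\ell_0),
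$$
with the integrals taken conditionally on $X$ first. The second factor vanishes at $\theta=0$, so the derivative there is $\int F(\alpha^o)\dot\ell_0=\int\varphi\,\dot\ell_0$. Steps 1 and 2 serve only to dispense with those assumptions.

### B.3 Proof of Theorem 3

By (a) and (b), each entry of $\alpha^o$ is an $L_2$ limit of functions bounded by $M$, and is therefore bounded by $M$. Regularity bounds $1/\kappa^o$.

The score (3.1) is a polynomial in $f$, $A$, $Y$, $1/\kappa$ and the other entries of $\alpha$. All of these are bounded at $\hat\alpha_k$ and at $\alpha^o$, and $|1/\hat\kappa_k-1/\kappa^o|\le(M/\epsilon)|\hat\kappa_k-\kappa^o|$. Thus $F(\alpha^o)$ is bounded, and $D_k=F(\hat\alpha_k)-F(\alpha^o)$ is bounded pointwise by a constant times $|\hat\alpha_k-\alpha^o|$. Consequently,
$$
\mathbb E\|D_k\|_2^2\to0,\qquad\int D_k\,\mathrm dP=o_p(n^{-1/2}). \tag{B.3}
$$
The first statement follows from (b). The second follows from Proposition 1, the Cauchy–Schwarz inequality, (a) and (c).

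Given $\hat\alpha_k$, the average of $D_k$ over $I_k$ has mean $\int D_k\,\mathrm dP$ and variance at most $K\|D_k\|_2^2/n$. By (B.3) and Chebyshev's inequality, this average is $o_p(n^{-1/2})$. Averaging over the folds gives
$$
\hat\psi-\psi^o=\frac1n\sum_{i=1}^n\varphi(O_i)+o_p(n^{-1/2}),
$$
and the central limit theorem proves the first claim.

Let $\sigma_n$ be the empirical standard deviation of the values $F(\alpha^o)(O_i)$. By the law of large numbers, $\sigma_n\xrightarrow{p}\sigma$. The empirical standard deviation is a seminorm on $\mathbb R^n$ that is dominated by the root mean square, so
$$
\mathbb E\big[(\hat\sigma-\sigma_n)^2\big]\le\mathbb E\Bigg[\frac1n\sum_{k=1}^K\sum_{i\in I_k}D_k(O_i)^2\Bigg]=\frac1K\sum_{k=1}^K\mathbb E\|D_k\|_2^2\to0.
$$
Hence $\hat\sigma\xrightarrow{p}\sigma$. $\square$
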